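# On the Exact Complexity Exponent of Constrained Optimization with Models Parametrized by a Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez proved that regularization methods with arbitrary models of order $s=p+\beta>1$ find approximate KKT points, under general constraints, in $O(\varepsilon^{-s/(s-1)})$ evaluations. Taylor models give the same bound. We determine when linear families of models allow a better exponent. The objective is assumed to be a known function plus a known linear image of an unknown bounded parameter. The parameter lies in an infinite-dimensional Banach space $W$ whose norm bounds the Taylor remainders of order $s$, and only objective evaluations are counted. In the worst case over dimensions, constraints, and families, the optimal exponent is exactly $s/(s-1+1/\kappa_W)$, where $\kappa_W\in[2,\infty]$ is the infimum of the power types of the uniformly convex renormings of $W$. Hence the Taylor exponent can be improved in this setting if and only if $W$ is superreflexive. The lower bound holds for randomized methods with exact derivatives of all orders. It uses a dimension that grows with $1/\varepsilon$, and needs no constraints if $s\ge2$. It rests on a tree analogue, for martingale cotype, of the Maurey–Pisier theorem.

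## 1 Introduction

This paper concerns the number of evaluations of a smooth, possibly nonconvex, function that are needed to find an approximate KKT point subject to known constraints.

Birgin, Gardenghi, Martínez, Santos, and Toint [4] showed that regularized Taylor models of order $p$ produce a gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-\frac{p+1}{p}})$ evaluations when the $p$-th derivatives are Lipschitz continuous. Carmon, Duchi, Hinder, and Sidford [5] proved that this is optimal in high dimension. Hölder conditions with exponent $\beta$ were treated by Grapiglia and Nesterov [8] and by Cartis, Gould, and Toint [6].

Martínez [14] obtained the bound $O(\varepsilon^{-\frac{p+\beta}{p+\beta-1}})$ for nonconvex constraints, without constraint qualifications, and for models that need not be Taylor polynomials. He argued that difficult applications call for elaborate surrogates, and that complexity theory should encourage their use. However, his bound for such surrogates is the same as for Taylor models. It does not tell which families of models reduce the number of evaluations, or by how much.

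Later results do not settle this question. For kernel surrogates, convergence was analyzed in [20], and a bound of $O(n\varepsilon^{-2})$ function values was given in [21]. Hamaguchi, Marumo, and Takeda [10] showed that deterministic first-order methods need $\Omega(\varepsilon^{-2})$ evaluations even for quadratics on a known polytope. On the positive side, Jiang, Mokhtari, and Patitucci [12] learned Hessian approximations online in the unconstrained case, with a bound that depends on the dimension. The closest precedent for our algorithm is due to Karmarkar, O'Carroll, and Sidford [13]. For convex-concave matrix games, they balance steps that make progress against steps that improve a model of the matrix, and obtain rates that depend on a Schatten norm.

Here the available models are the functions $f_0+Uw$, where $U$ is linear and $w$ ranges over an infinite-dimensional Banach space $W$. The norm of $w$ bounds the Taylor remainders of $Uw$, and the objective is an unknown member of the family with $\|w\|\le L$. We prove that the optimal number of evaluations, in the worst case over dimensions, constraints, and families, is
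$$\varepsilon^{-\frac{p+\beta}{p+\beta-1+1/\kappa_W}+o(1)}$$
for every such $W$ and all $p+\beta>1$. The index $\kappa_W$ is defined after (7). By Pisier's theorem [16], it is the infimum of the martingale cotypes of $W$, and it is finite exactly when $W$ is superreflexive. The exponent of [14] is the case $\kappa_W=\infty$.

The upper bound combines the scheme of [14] with a mirror descent update after each rejected step, of the kind used for linear classifiers in [9]. Most of the work lies in the lower bound. Martingale type is known to govern online learning [18, 19], but the adversaries of that theory do not apply here. An optimization method chooses its own queries and receives exact real numbers, and a single number may identify $w$. Theorem 2.2 removes this obstacle. It produces, in every $W$ and at the exact scale dictated by $\kappa_W$, a tree of parameters on which each test functional takes only two values. We have not found this statement in the literature.

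**Notation**

$\|\cdot\|$ denotes the Euclidean norm on $\mathbb R^n$, and also the norms of the real Banach space $W$ and its dual $W^*$. The closed unit balls of $W$ and $W^*$ are $B$ and $B^*$. Minima and positive parts of vectors are taken componentwise, and $1/\infty=0$.

A *word* is a finite string of zeros and ones. The length of $v$ is $|v|$, and $u\preceq v$ means that $u$ is a prefix of $v$, possibly equal to $v$. Deleting the last letter of $v$ gives $v^-$, and changing it gives $v'$. $V_T$ is the set of nonempty words of length at most $T$. Words of length $T$ are *leaves*. Sums over $v\preceq\tau$ omit the empty word.

## 2 Main results

Let $f$, $h_E$, and $h_I$ be continuously differentiable on $\mathbb R^n$, with $h_E$ and $h_I$ vector valued. We consider the problem
$$\text{Minimize } f(x) \text{ subject to } h_E(x)=0 \text{ and } h_I(x)\le0. \tag{1}$$
Fix $\varepsilon,\delta>0$, an integer $p\ge1$, and $\beta\in[0,1]$ with $s=p+\beta>1$. The almost feasible set is
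$$\Omega=\{x:\ \|h_E(x)\|<\delta,\ \|h_I(x)_+\|<\delta\}.$$
Following [2, 14], we call $x\in\Omega$ an *$\varepsilon$-KKT point* if there are multipliers such that
$$\mu\ge0,\qquad \|\min\{\mu,-h_I(x)\}\|\le\delta, \tag{2}$$
$$\|\nabla f(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\|\le\varepsilon. \tag{3}$$
Given $x^0\in\Omega$ and $\Delta>0$, let $f_{target}=f(x^0)-\Delta$. A *solution* is a point $x\in\Omega$ that is an $\varepsilon$-KKT point or satisfies $f(x)\le f_{target}$.

For $G\in C^p(\mathbb R^n)$, let $P_{\bar x}G$ be its Taylor polynomial of order $p$ at $\bar x$, and let $R_{\bar x}G=G-P_{\bar x}G$. We write $[G]$ for the least constant such that, for all $\bar x,x\in\Omega$,
$$|R_{\bar x}G(x)|\le[G]\,\|x-\bar x\|^{s}\quad\text{and}\quad\|\nabla R_{\bar x}G(x)\|\le[G]\,\|x-\bar x\|^{s-1}. \tag{4}$$
This constant does not exceed the $\beta$-Hölder constant of $\nabla^pG$.

A *$W$-family* consists of a function $f_0\in C^1(\mathbb R^n)$ and a linear map $U:W\to C^p(\mathbb R^n)$ such that
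$$[Uw]\le\|w\|\quad\text{for all } w\in W. \tag{5}$$
The family and the constraints are known. We assume that
$$f=f_0+Uw^*+\tilde f,\qquad \|w^*\|\le L,\qquad[\tilde f]\le H, \tag{6}$$
where $w^*$ and $\tilde f\in C^p(\mathbb R^n)$ are unknown. The term $\tilde f$ allows for a family that does not contain $f$. One *evaluation* returns the value and the derivatives up to order $p$ of $f-f_0$ at one point.

For $\kappa\in[2,\infty)$, we say that $W$ is *$\kappa$-convex* if the $\kappa$-th power $\Psi$ of some equivalent norm satisfies, for some $K>0$ and all $w,\bar w\in W$,
$$\Psi\Big(\frac{w+\bar w}2\Big)+\|w-\bar w\|^\kappa\le\frac{\Psi(w)+\Psi(\bar w)}2,\qquad\Psi(w)\le(K\|w\|)^\kappa. \tag{7}$$
This is the usual form of uniform convexity of power type $\kappa$ [3, 16]. We define $\kappa_W$ as the infimum of these $\kappa$, with $\kappa_W=\infty$ if there are none.

For $z\in W^*$, (7) shows that minimizing sequences of $\Psi-z$ on a nonempty closed convex set are Cauchy, so there is a unique minimizer $\bar w$. Comparison with the midpoint gives, for all $w$ in that set,
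$$(\Psi-z)(w)\ge(\Psi-z)(\bar w)+2\|w-\bar w\|^\kappa. \tag{8}$$

A typical family is $Uw(x)=\int\varphi(x,\xi)w(\xi)\,d\xi$, where a known cost $\varphi$ is averaged against an unknown density $w\in L^q$. If differentiation under the integral is allowed, (5) holds whenever $\xi\mapsto[\varphi(\cdot,\xi)]$ has norm at most one in the conjugate Lebesgue space. Another example is $Uw(x)=\frac12x^Twx$ with $p=\beta=1$, where the symmetric matrix $w$ is measured in a Schatten norm. For $\kappa\ge2$, both $L^\kappa$ and the Schatten class of order $\kappa$ satisfy (7) with $K=2$ [3]. One may also take for $U$ a suitably scaled embedding of a Sobolev space into a Hölder space.

At iteration $k$ we use a member of the family, corrected additively at the current point in the spirit of [1]:
$$M_k=f_0+Uw_k+P_{x^k}(f-f_0-Uw_k).$$
Let $\alpha=1/(8(p+1))$. With a radius $r_k>0$ we associate
$$\sigma_k=2\alpha\varepsilon r_k^{-p},\qquad\gamma_k=\tfrac12\alpha\varepsilon r_k^{1-s}.$$
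The conditions on the trial point are
$$M_k(x)+\sigma_k\|x-x^k\|^{p+1}\le f(x^k), \tag{9}$$
$$\big\|\nabla\big(M_k(x)+\sigma_k\|x-x^k\|^{p+1}\big)+h_E'(x)^T\lambda+h_I'(x)^T\mu\big\|\le\varepsilon/4. \tag{10}$$

**Algorithm 2.1**

Let $W$ be $\kappa$-convex. Initialize $k\leftarrow0$, $r_0=\Delta/(\alpha\varepsilon)$, $\Psi_0=\Psi$, and $w_0=0$.

**Step 1.** Find $x\in\Omega$ that satisfies (9) and, if $\|x-x^k\|<r_k$, also satisfies (2) and (10) for some $\lambda,\mu$. The step is *short* if $\|x-x^k\|<r_k$, and *long* otherwise.

**Step 2.** Evaluate at $x$. Stop if $f(x)\le f_{target}$, or if the step is short and (3) holds.

**Step 3.** If $f(x)\le f(x^k)-\alpha\varepsilon r_k$, accept the step: set $x^{k+1}=x$, $r_{k+1}=2r_k$, and $\Psi_{k+1}=\Psi_k$, and go to Step 5.

**Step 4.** Reject the step: set $x^{k+1}=x^k$ and $r_{k+1}=r_k/2$. With $e=\nabla f(x)-\nabla M_k(x)$, define
$$\Lambda_k(G)=\frac{R_{x^k}G(x)}{\|x-x^k\|^s}\ \text{ for a long step},\qquad\Lambda_k(G)=\frac{e^T\nabla R_{x^k}G(x)}{\|e\|\,r_k^{s-1}}\ \text{ for a short step}.$$
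Set $\psi_k(w)=\Lambda_k(Uw)$ and $\Psi_{k+1}=\Psi_k-\gamma_k^{\kappa-1}\psi_k$.

**Step 5.** Let $w_{k+1}$ minimize $\Psi_{k+1}$ on $W$. Set $k\leftarrow k+1$ and go to Step 1.

Step 1 needs no constraint qualification. Add to the left-hand side of (9) the penalty
$$\Gamma\big(\|h_E(x)-h_E(x^k)\|^2+\|(h_I(x)-h_I(x^k)_+)_+\|^2\big),$$
and minimize the sum on the ball $\|x-x^k\|\le r_k$. A minimizer satisfies (9), and belongs to $\Omega$ if $\Gamma$ is large. If it is interior to the ball, the gradient of the penalty supplies multipliers for which the left-hand side of (10) vanishes and $\min\{\mu,-h_I(x)\}=-h_I(x)_+$.

The first lemma is the descent argument of [14] read backwards: a rejected step exposes an error in the parameter.

**Lemma 2.1** *Assume (5) and (6). If step $k$ is rejected, then $\psi_k$ is well defined, $\psi_k\in B^*$, and*
$$\psi_k(w^*-w_k)\ge2\gamma_k-H. \tag{11}$$

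*Proof* Let $G=U(w^*-w_k)+\tilde f$ and $d=\|x-x^k\|$. Then $f-M_k=R_{x^k}G$. If the step is long, (9) and the failure of the test at Step 3 give
$$f(x)-M_k(x)>\sigma_kd^{p+1}-\alpha\varepsilon r_k\ge\tfrac12\sigma_kd^{p+1}\ge\tfrac12\sigma_kr_k^{1-\beta}d^s=2\gamma_kd^s.$$
If it is short, the gradient of the regularization term has norm at most $(p+1)\sigma_kr_k^p=\varepsilon/4$. Since (10) holds and (3) fails, $\|e\|>\varepsilon/2\ge2\gamma_kr_k^{s-1}$.

In both cases $\Lambda_k(G)\ge2\gamma_k$. By (4), $|\Lambda_k(\cdot)|\le[\,\cdot\,]$. Hence $\psi_k\in B^*$ and $|\Lambda_k(\tilde f)|\le H$, which proves (11). □

Uniform convexity limits the number of large errors, and this yields the upper bound.

**Theorem 2.1** *Let $W$ be $\kappa$-convex, and assume (5) and (6) with $L+H>0$. Define $A=2\Delta^{s-1}(\alpha\varepsilon)^{-s}$. Then Algorithm 2.1 finds a solution using at most*
$$2+16\max\Big\{(AKL)^{\frac1{s-1+1/\kappa}},\ (2AH)^{\frac1{s-1}}\Big\} \tag{12}$$
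*evaluations.*

*Proof* Consider any finite initial sequence of iterations at which the algorithm does not stop. Since $f(x^k)>f_{target}$, the radii of the accepted steps add up to less than $r_0$. Each $r_k/r_0$ is an integer power of 2, so these radii are at most $r_0/2$, and $r_k\le r_0$ for all $k$. Therefore accepted steps do not outnumber rejected ones. Summing the differences $r_{k+1}-r_k$ also gives
$$\sum_{k\text{ rejected}}r_k\le2r_0+2\sum_{k\text{ accepted}}r_k\le4r_0. \tag{13}$$

Define $D_k=\Psi_k(w^*)-\Psi_k(w_k)\ge0$. Then $D_0\le(KL)^\kappa$, and accepted steps leave $D_k$ unchanged. For a rejected step, let $a=\|w_{k+1}-w_k\|$. By (8) and Lemma 2.1,
$$D_{k+1}\le D_k-\gamma_k^{\kappa-1}(2\gamma_k-H)+\gamma_k^{\kappa-1}a-2a^\kappa.$$
The last two terms add up to at most $\gamma_k^\kappa$, as one sees by considering $a\le\gamma_k$ and $a>\gamma_k$. Thus
$$\sum_{k\text{ rejected}}\gamma_k^{\kappa-1}(\gamma_k-H)\le(KL)^\kappa. \tag{14}$$

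Let $t$ be the maximum in (12) and $\gamma=t^{s-1}/A$. Then $\gamma\ge2H$ and $(KL)^\kappa\le t\gamma^\kappa$. Note that $\gamma_k=(r_0/r_k)^{s-1}/A$.

By (13), at most $4t$ rejected steps have $r_k\ge r_0/t$. Each contributes at least $-H^\kappa\ge-\gamma^\kappa/4$ to (14). Every other rejected step has $\gamma_k>\gamma$ and contributes at least $\gamma^\kappa/2$, so there are at most $4t$ of those as well. Hence there are at most $16t$ iterations without stopping. The initial point and the last trial point add two evaluations. □

The algorithm uses neither $L$ nor $H$, so (12) holds for the best decomposition (6). The choice $w^*=0$ recovers the order of complexity of [14]. For a quadratic whose Hessian has Schatten $\kappa$-norm at most $L$, with $\kappa\ge2$, the bound is $O(1+(L\Delta\varepsilon^{-2})^{\kappa/(\kappa+1)})$ function and gradient evaluations, for all $n$ and all constraints.

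We turn to the lower bound. **From now on, $W$ is infinite dimensional.**

Points $w_\tau$, $\tau\in\{0,1\}^b$, form a *$\gamma$-shattered tree of depth $b$* if, for each word $u$ with $|u|<b$, there are $\psi_u\in B^*$ and $a_u\in\mathbb R$ such that
$$\psi_u(w_\tau)\le a_u-\gamma\ \text{ if } u0\preceq\tau,\qquad\psi_u(w_\tau)\ge a_u+\gamma\ \text{ if } u1\preceq\tau. \tag{15}$$
Let $\ell(\gamma)$ be the supremum of the depths of such trees in $B$. This is the sequential fat-shattering dimension of [18] at scale $2\gamma$. Define also
$$\mathcal R_N=\sup\ \mathbb E\Big\|\sum_{t=1}^N\xi_t\psi_t\Big\|,$$
where the $\xi_t$ are independent uniform signs and each $\psi_t\in B^*$ is a function of $\xi_1,\dots,\xi_{t-1}$. We use four published results.

**(F1)** (Dvoretzky [7].) For every $N$ there are $e_1,\dots,e_N\in W$ such that $\|a\|\le\|\sum_ta_te_t\|\le2\|a\|$ for all $a\in\mathbb R^N$.

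**(F2)** (The entropy integral and covering bounds of Rakhlin, Sridharan, and Tewari [18].) For $0<a\le1$,
$$\mathcal R_N\le4aN+12\sqrt N\int_a^1\sqrt{\ell(\gamma/2)\log(2eN/\gamma)}\,d\gamma.$$

**(F3)** (Pisier [16]; see [19] for this form.) If $q\ge2$ and $\mathcal R_N=O(N^{1-1/q})$, then $W$ is $\kappa$-convex for every $\kappa>q$.

**(F4)** (Pisier [16] and James [11]; see [17].) We have $\kappa_W=\infty$ if and only if $W$ is not superreflexive. In that case, for every $N$ there are $w_1,\dots,w_N\in B$ and $\varphi_1,\dots,\varphi_N\in B^*$ such that $\varphi_j(w_i)=1/2$ for $i\ge j$ and $\varphi_j(w_i)=0$ for $i<j$.

The next lemma finds scales at which the unit ball contains much deeper trees than a ball of radius $\rho$.

**Lemma 2.2** *Assume that $\kappa_W<\infty$ and $\rho\in(0,1)$. Then $\ell(\gamma)$ is finite and tends to infinity as $\gamma\to0$. Moreover, there are arbitrarily small $\gamma>0$ such that*
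$$\ell(\gamma)\ge\tfrac12\rho^{-\kappa_W}\,\ell(\gamma/\rho). \tag{16}$$

*Proof* Take $\kappa$ for which (7) holds. In a $\gamma$-shattered tree in $B$, let $c_u$ be the average of the $w_\tau$ with $u\preceq\tau$. Then $\|c_{u0}-c_{u1}\|\ge2\gamma$. By (7), one of these two points has a value of $\Psi$ at least $\Psi(c_u)+(2\gamma)^\kappa$. Hence $\ell(\gamma)\le(K/(2\gamma))^\kappa$.

With (F1), the points $\sum_t\pm e_t/(2\sqrt N)$ and Hahn–Banach extensions of the coordinate functionals show that
$$\ell\big(1/(2\sqrt N)\big)\ge N. \tag{17}$$

Suppose that (16) fails for all $\gamma\le\gamma_0$. Then $\ell(\rho^j\gamma_0)\le(\rho^{-\kappa_W}/2)^j\ell(\gamma_0)$ for all $j$. By monotonicity, $\ell(\gamma)=O(\gamma^{-q})$ for some $q<\kappa_W$, and $q\ge2$ by (17). Choose $q<q_1<q_2<\kappa_W$. Taking $a=N^{-1/q_1}$ in (F2), we obtain
$$\mathcal R_N=O\big(N^{1-1/q_1}\sqrt{\log N}\big)=O(N^{1-1/q_2}).$$
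By (F3), $\kappa_W\le q_2$, a contradiction. □

A tree that is too deep for a ball of radius $\rho$ cannot be covered by few such balls. The proof is a count of Sauer–Shelah type, as in [18].

**Lemma 2.3** *Let $D=\ell(\gamma/\rho)<\infty$. Every $\gamma$-shattered tree of depth $3D$ contains at least $(32/27)^D$ points whose mutual distances exceed $\rho$.*

*Proof* Let $Q$ be a nonempty set of points of a $\gamma$-shattered tree of depth $b$. Let $d(Q)$ be the greatest depth of a $\gamma$-shattered tree made of points of $Q$. We claim that
$$\#Q\le2^{d(Q)}(3/2)^b.$$
This is clear for $b=0$. For $b>0$, split $Q$ into $Q_0$ and $Q_1$ according to the first letter of the leaf. If one part is empty, apply induction to the other. Otherwise, shattered trees of equal depth in $Q_0$ and $Q_1$ can be joined using the functional at the root. Thus $\min\{d(Q_0),d(Q_1)\}\le d(Q)-1$, and induction gives $\#Q\le(2^{d(Q)}+2^{d(Q)-1})(3/2)^{b-1}$, as claimed.

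If $Q$ lies in a closed ball of radius $\rho$, translation and scaling give $d(Q)\le D$. For $b=3D$, covering the tree therefore requires at least $2^b2^{-D}(2/3)^b=(32/27)^D$ such balls. The balls centered at a maximal subset with mutual distances greater than $\rho$ form a cover. □

Next we show that a large separated set has a center that, for finitely many functionals, plays the role of a weak limit.

**Lemma 2.4** *Assume that $\kappa_W<\infty$. For all $\theta>0$ and integers $J\ge1$ there is $m$ with the following property. Let $C\subset B$ be a finite set of at least $m$ points whose mutual distances exceed $\rho$. Then there is $c\in\operatorname{conv}C$ such that, for any $\varphi_1,\dots,\varphi_J\in B^*$, some $w\in C$ satisfies*
$$\|w-c\|\ge\rho/2\quad\text{and}\quad|\varphi_j(w-c)|\le\theta\ \text{ for all } j. \tag{18}$$

*Proof* Take $\kappa$ for which (7) holds, and set $I=\lceil(K/\theta)^\kappa\rceil$ and $m=2(4J)^I$. Start with $C_0=C$, and let $c_i$ minimize $\Psi$ on $\operatorname{conv}C_i$. If some $\varphi\in B^*$ satisfies $\varphi(w-c_i)>\theta$ for at least $\#C_i/(4J)$ points $w\in C_i$, let $C_{i+1}$ consist of those points. Otherwise stop.

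At each continuation $\|c_{i+1}-c_i\|>\theta$, so (8) gives $\Psi(c_{i+1})\ge\Psi(c_i)+2\theta^\kappa$. Since $0\le\Psi\le K^\kappa$ on $B$, the process stops at some $i\le I$, and $\#C_i\ge2$.

Let $c=c_i$. The $2J$ functionals $\pm\varphi_j$ exclude fewer than half of the points of $C_i$. So at least two points satisfy the second part of (18), and one of them satisfies the first. □

These three lemmas turn the inequalities (15) into equalities.

**Theorem 2.2** *For every infinite-dimensional Banach space $W$ and every $T\ge1$, there are $\omega_\tau\in B$, $\tau\in\{0,1\}^T$, and $\psi_v\in B^*$, $v\in V_T$, such that*
$$\psi_v(\omega_\tau)=\begin{cases}T^{-1/\kappa_W}/80&\text{if } v\preceq\tau,\\0&\text{otherwise.}\end{cases} \tag{19}$$

*Proof* It is enough to obtain a constant at least as large as the one in (19), since the functionals can be scaled down.

Suppose that $\kappa_W=\infty$. Apply (F4) with $N=2^T+1$, and assign $w_1,\dots,w_{2^T}$ to the leaves in lexicographic order. The leaves that extend $v$ occupy consecutive positions $i,\dots,j-1$. Then $\psi_v=(\varphi_i-\varphi_j)/2$ gives (19) with the constant $1/4$.

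Suppose now that $\kappa_W<\infty$. Define
$$\rho=(6T)^{-1/\kappa_W},\qquad M=\#V_T,\qquad\theta=\frac\rho{16M},\qquad J=M5^M,$$
and take $m$ from Lemma 2.4. By Lemma 2.2, we can choose $\gamma$ such that (16) holds and $D=\ell(\gamma/\rho)$ satisfies $(32/27)^D\ge m$. With $b=3D$, inequality (16) reads $\ell(\gamma)\ge Tb$. So $B$ contains a $\gamma$-shattered tree of depth $Tb$.

We first work from the leaves of this tree to its root. To each word $u$ whose length is a multiple of $b$ we assign a point $c_u$ in the convex hull of the points whose leaves extend $u$. For $|u|=Tb$, it is the point of the tree. For a shorter $u$, the points $c_{u\bar u}$, $\bar u\in\{0,1\}^b$, form a $\gamma$-shattered tree of depth $b$, because convex combinations preserve (15). By Lemma 2.3, at least $m$ of them have mutual distances greater than $\rho$. Let $c_u$ be the center that Lemma 2.4 gives for this set.

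We then work from the root downwards. List $V_T$ as $v_1,\dots,v_M$ in order of nondecreasing length. We choose successively words $\pi(v_i)$ of length $b|v_i|$ that extend $\pi(v_i^-)$, where $\pi$ maps the empty word to itself, and put
$$d_i=c_{\pi(v_i)}-c_{\pi(v_i^-)}.$$
Once $d_k$ has been chosen, take a $1/2$-net with at most $5^M$ points in the unit sphere of $E_k=\operatorname{span}\{d_1,\dots,d_k\}$. Norming functionals of these points form a set $\Phi_k\subset B^*$ such that $\max_{\varphi\in\Phi_k}\varphi(y)\ge\|y\|/2$ for all $y\in E_k$. By (18), we can choose $\pi(v_i)$ so that
$$\|d_i\|\ge\rho/2\quad\text{and}\quad|\varphi(d_i)|\le\theta\ \text{ for all }\varphi\in\Phi_1\cup\dots\cup\Phi_{i-1}.$$

We claim that
$$\Big\|\sum_{i=1}^Ma_id_i\Big\|\ge\frac\rho{16}\max_i|a_i|\quad\text{for all } a\in\mathbb R^M. \tag{20}$$
Assume that $\max_i|a_i|=|a_j|=1$, and let $y_k=\sum_{i\le k}a_id_i$. Since $\|y_j-y_{j-1}\|\ge\rho/2$, there is $k\ge1$ with $\|y_k\|\ge\rho/4$. For a suitable $\varphi\in\Phi_k$,
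$$\|y_M\|\ge\varphi(y_k)-M\theta\ge\rho/8-\rho/16.$$
This proves (20).

By (20) and the Hahn–Banach theorem, there are $\psi_{v_i}\in B^*$ such that $\psi_{v_i}(d_i)=\rho/16$ and $\psi_{v_i}(d_j)=0$ for $j\ne i$. Define
$$\omega_\tau=\frac12\sum_{v_i\preceq\tau}d_i=\frac12\big(c_{\pi(\tau)}-c_\emptyset\big)\in B.$$
Then (19) holds with the constant $\rho/32$. Since $\kappa_W\ge2$ and $32\sqrt6<80$, the proof is complete. □

We now hide a leaf in an optimization problem. The construction for $s\ge2$ is a branching version of the chain of [5].

**Lemma 2.5** *There are $c_1,c_2>0$, depending only on $p$ and $\beta$, with the following property. For all $T\ge1$ and $\delta>0$ there are a dimension $n$, constraints with $0\in\Omega$ (none if $s\ge2$), and functions $F_0\in C^1$ and $\phi_v\in C^\infty$, $v\in V_T$, such that the functions $F_\tau=F_0-\sum_{v\preceq\tau}\phi_v$ satisfy:*

*(a) $[\sum_va_v\phi_v]\le c_2\max_v|a_v|$ for all real $a_v$.*

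*(b) $F_\tau(0)$ does not depend on the leaf $\tau$, and $F_\tau\ge F_\tau(0)-T$ on $\Omega$.*

*(c) For each $x\in\Omega$, at most one leaf $\tau$ admits $\lambda$ and $\mu\ge0$ with $\|\nabla F_\tau(x)+h_E'(x)^T\lambda+h_I'(x)^T\mu\|\le c_1$.*

*(d) Each $x\in\mathbb R^n$ determines a set $\mathcal N(x)$ of words shorter than $T$, containing the empty word and at most one word of each length, such that $\phi_v$ vanishes near $x$ unless $v^-\in\mathcal N(x)$.*

*Proof* Let $e_v$, $v\in V_T$, be the canonical basis of $\mathbb R^{V_T}$. In proving (a), we write $G=\sum_va_v\phi_v$ and assume that $\max_v|a_v|=1$.

**Case $s\ge2$.** Let $x\in\mathbb R^{V_T}$, and let $x_t$ be the block of coordinates indexed by words of length $t$. Fix smooth nonincreasing functions $\chi_1,\chi_2:[0,\infty)\to[0,1]$ such that

- $\chi_1=1$ on $[0,1/4]$ and $\chi_1=0$ on $[1/2,\infty)$;
- $\chi_2=1$ on $[0,1/8]$, $\chi_2'\le-1/5$ on $[1/4,4]$, and $\chi_2=0$ on $[5,\infty)$.

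For $|v|=t$ define
$$\phi_v(x)=\chi_1(\|x_{t-1}-e_{v^-}\|)\,\chi_2(\|x_t-e_v\|),\qquad F_0(x)=\sum_{t=1}^T\max\{0,\|x_t\|-2\}^2,$$
omitting the first factor if $t=1$.

Since $F_\tau(0)=-\chi_2(1)\le0$ and $F_\tau\ge-T$, (b) holds. For (d), take the empty word and the words $u$ with $1\le|u|<T$ and $\|x_{|u|}-e_u\|\le1/2$.

Let $G_t=\sum_{|v|=t}a_v\phi_v$, which depends only on $(x_{t-1},x_t)$. Near any point, at most two of its terms are nonzero. Each factor is a fixed smooth, compactly supported function of a squared distance. Thus the derivatives of $G_t$ of orders $p$ and $p+1$ are bounded independently of the dimension, and $\nabla^pG_t$ is $\beta$-Hölder with a constant $C$ that depends only on $p$.

Let $d_t$ be the norm of blocks $t-1$ and $t$ of $x-\bar x$ taken together. Then
$$|R_{\bar x}G(x)|\le C\sum_td_t^s,\qquad\|\nabla R_{\bar x}G(x)\|^2\le2C^2\sum_td_t^{2(s-1)}.$$
Since $s\ge2$ and $\sum_td_t^2\le2\|x-\bar x\|^2$, (a) holds with $c_2=2^{s/2}C$.

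To prove (c), suppose that $\|x_T-e_\tau\|>1/4$. Let $v$ be the shortest nonempty prefix of $\tau$ such that $d=\|x_t-e_v\|>1/4$, where $t=|v|$. Differentiate $F_\tau$ along the unit vector $(x_t-e_v)/d$ in block $t$.

The term $-\phi_v$ contributes $-\chi_2'(d)\ge0$, which is at least $1/5$ if $d\le4$. The next term along $\tau$, if any, contributes a nonnegative amount. The contribution of $F_0$ is at least
$$2\max\{0,\|x_t\|-2\}\,\frac{\|x_t\|-1}{\|x_t\|+1}\ge0,$$
which is at least 1 if $d>4$. Hence $\|\nabla F_\tau(x)\|\ge1/5$. At most one leaf satisfies $\|x_T-e_\tau\|\le1/4$, so (c) holds with $c_1=1/6$.

**Case $1<s<2$.** Here $p=1$. The feasible set will be a stretched copy of the binary tree. Let $o_v=\sum_{u\preceq v}e_u$, with $o_\emptyset=0$. Call the segment $[o_{v^-},o_v]$ *edge $v$*, and let $Y$ be the union of the edges. With $\nu=3/2-1/s\in(1/2,1)$, define a linear map $S$ by
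$$Se_v=\sum_{u\preceq v}(|v|-|u|+1)^{-\nu}e_u.$$
Then $\|Se_v\|\le c_\nu=(\sum_{i\ge1}i^{-2\nu})^{1/2}<\infty$. Moreover,
$$\|y-\bar y\|_1\le4+4\|S(y-\bar y)\|^s\quad\text{for all } y,\bar y\in Y. \tag{21}$$

Indeed, the path between $y$ and $\bar y$ has length $\|y-\bar y\|_1$ and consists of two legs that descend from a common point. The longer leg, say the one ending at $y$, contains $j\ge\|y-\bar y\|_1/2-2$ complete edges. If $u$ is the $i$-th of them from the bottom, then $(Sy)_u\ge i^{1-\nu}$ and $(S\bar y)_u=0$. Therefore $\|S(y-\bar y)\|^2\ge\sum_{i\le j}i^{2-2\nu}\ge j^{2/s}/2$, which gives (21).

For $y\in\mathbb R^{V_T}$, the *local coordinates* $t_i$ at a vertex $o_u$ are those of $1-y_u$, $y_{u0}$, $y_{u1}$ that exist. There is one for each incident edge. Let $g\in C^1(\mathbb R)$ be nondecreasing, zero exactly on $(-\infty,0]$, and constant on $[1/4,\infty)$. Define
$$h(y)=\sum_{\text{vertices}}\Big(\sum_i\min\{0,t_i\}^2+\sum_{i<j}g(t_i)g(t_j)\Big).$$
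This function is nonnegative and coercive, and its zero set is $Y$. We take $x=(y,z)$ and
$$h_I(x)=\Gamma h(y),\qquad h_E(x)=\Gamma(z-Sy).$$
Given $\eta\in(0,1/100]$, a large enough $\Gamma$ places every point of $\Omega$ within distance $\eta$ of some $(\hat y,S\hat y)$ with $\hat y\in Y$.

Let $\chi$ be smooth, with $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$. Let $\zeta$ be smooth, equal to 1 within distance $1/20$ of $Y$, and compactly supported in the open $1/10$-neighborhood of $Y$. Define
$$F_0=\tfrac12\sum_vy_v,\qquad\phi_v=\zeta(y)\,\chi(y_{v^-}-y_{v'})\,\big(1-(1-y_v)\,\chi(1-y_{v0}-y_{v1})\big),$$
where $y_\emptyset=1$ and $y_u=0$ for $|u|>T$.

On $Y$ we have $\phi_v=y_v$. Thus $F_\tau(0)=0$, and $F_\tau$ decreases with slope $1/2$ along every edge in the direction of $o_\tau$, where it equals $-T/2$. This gives (b) for small $\eta$.

Consider points at distance less than $1/10$ from edge $u$, and an edge $v$ that does not touch edge $u$. If $v\preceq u$, the two values of $\chi$ in $\phi_v$ are 1 and 0, so $\phi_v=\zeta$. Otherwise the first value is 0, so $\phi_v=0$. This proves (d), with $\mathcal N(x)$ the set of prefixes of $u$ shorter than $T$. Farther from $Y$ all the $\phi_v$ vanish locally, and we take $\mathcal N(x)=\{\emptyset\}$.

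It also follows that, within distance $1/20$ of $Y$, at most five of the $\phi_v$ are locally nonconstant. So $\|\nabla G\|$ and $\|\nabla^2G\|$ are bounded there by an absolute constant $C$. Let $x,\bar x\in\Omega$ and $d=\|x-\bar x\|$. If $d\le1/40$, then $|R_{\bar x}G(x)|\le Cd^2$ and $\|\nabla R_{\bar x}G(x)\|\le Cd$. If $d>1/40$, then $\|\nabla R_{\bar x}G(x)\|\le2C$ and, by (21),
$$|R_{\bar x}G(x)|\le4+4(d+2\eta)^s+2C\eta+Cd.$$
In both cases (4) holds with an absolute constant, which proves (a).

For (c), let $x\in\Omega$ satisfy $\|y-o_\tau\|>1/3$. We find $\xi=\pm e_v$ such that
$$\xi^T\nabla_yF_\tau(x)\le-1/4\quad\text{and}\quad\xi^T\nabla h(y)\le0. \tag{22}$$
If $\hat y_u\in[0.3,0.7]$ for some $u$, then $\partial h/\partial y_u=0$ at $y$. By uniform continuity, the direction of edge $u$ that leads to $o_\tau$ satisfies (22) when $\eta$ is small.

Otherwise $\hat y$ is within $0.3$ of a vertex different from $o_\tau$. Near $y$, we then have $\phi_v=y_v$ for the edges incident to this vertex, and the other $\phi_v$ are constant. Let $t_1$ be the local coordinate of the edge that leads to $o_\tau$. Then
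$$\frac{\partial F_\tau}{\partial t_1}=-\frac12,\qquad\frac{\partial F_\tau}{\partial t_j}=\frac12\ \ (j\ne1),\qquad\frac{\partial h}{\partial t_i}=2\min\{0,t_i\}+g'(t_i)\sum_{j\ne i}g(t_j).$$
If $t_j>0$ for some $j\ne1$, take the direction that decreases $t_j$. If not, take the direction that increases $t_1$. In both cases (22) holds.

The vector $(\xi,S\xi)$ lies in the kernel of $h_E'$ and has norm at most $1+c_\nu$. By (22), the norm in (c) is at least $1/(4(1+c_\nu))$ for all $\lambda$ and $\mu\ge0$. At most one leaf satisfies $\|y-o_\tau\|\le1/3$, so (c) holds with $c_1=1/(5(1+c_\nu))$. □

In the lower bound, a method knows everything except $w^*$ and has unlimited computing power. It may evaluate at any point of $\mathbb R^n$, and it receives the exact value and derivatives of all orders of $f-f_0$.

**Theorem 2.3** *There is $c>0$, depending only on $p$ and $\beta$, with the following property. Let $W$ be infinite dimensional, let $L,\Delta,\varepsilon,\delta>0$, and assume that*
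$$T=\Big\lfloor\big(cL\Delta^{s-1}\varepsilon^{-s}\big)^{\frac1{s-1+1/\kappa_W}}\Big\rfloor\ge1.$$
*Then there are a dimension $n$, constraints (none if $s\ge2$), an initial point, and a $W$-family such that every randomized method using at most $T/8$ evaluations returns a solution with probability at most $2^{-T/4}$, for some $f=f_0+Uw^*$ with $\|w^*\|\le L$.*

*Proof* Take the objects of Theorem 2.2 and Lemma 2.5. Let $r=c_1\Delta/(2\varepsilon T)$ and $x^0=0$. Use the constraint functions $h_E(x/r)$ and $h_I(x/r)$, and define
$$f_0(x)=\frac{\varepsilon r}{c_1}F_0(x/r),\qquad Uw(x)=-\frac{r^s}{c_2}\sum_v\psi_v(w)\,\phi_v(x/r).$$
By (a), this is a $W$-family. Set $c=c_1^s/(80\cdot2^{s-1}c_2)$ and
$$L'=\frac{80c_2}{c_1}\,\varepsilon r^{1-s}T^{1/\kappa_W}=c^{-1}\varepsilon^s\Delta^{1-s}T^{s-1+1/\kappa_W}\le L.$$
For $w^*=L'\omega_\tau$, (19) gives $f(x)=(\varepsilon r/c_1)F_\tau(x/r)$.

By (b), $f_{target}$ does not depend on $\tau$, and $f\ge f(0)-\Delta/2$ on the almost feasible set. So every solution is an $\varepsilon$-KKT point. By (c), a given point is a solution for at most one $\tau$.

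Consider a deterministic method that evaluates at $x^1,\dots,x^N$, where $N=\lfloor T/8\rfloor$. For a leaf $\tau$, let $m_k$ be the greatest length of a prefix of $\tau$ in $\mathcal N(x^k/r)$. Put $j_0=0$ and $j_k=1+\max\{m_1,\dots,m_k\}$, and let $b_k$ be the letter of $\tau$ in position $j_k$. By (d), the answer at $x^k$ is determined by $x^k$ and the prefix of $\tau$ of length $j_k$.

By induction, the pairs $(j_i,b_i)$ with $i\le k$ determine both. The earlier answers determine $x^k$. If $j_k=j_{k-1}$, the prefix is already known. Otherwise it is the unique word of length $j_k-1$ in $\mathcal N(x^k/r)$, followed by $b_k$.

Hence the $N$ pairs determine the output. The sequence $j_k$ is nondecreasing and bounded by $T$, so the method succeeds for at most $2^N\binom{T+N}N$ leaves. Since $\binom{T+N}N\le9^N(9/8)^T$, its probability of success for a uniformly random leaf is at most
$$(9/16)^T\,18^{T/8}\le2^{-T/4}.$$
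Averaging over the random choices gives the same bound for a randomized method. Therefore the bound holds for at least one leaf. □

We can now state the exact exponent. Fix $L,\Delta,\delta>0$. Let $N_W(\varepsilon)$ be the least $N$ with the following property: for all dimensions, constraints, initial points, and $W$-families, some randomized method using at most $N$ evaluations returns a solution with probability at least $1/2$ for every $f=f_0+Uw^*$ with $\|w^*\|\le L$.

**Theorem 2.4** *For every infinite-dimensional Banach space $W$ and all $p+\beta>1$,*
$$\lim_{\varepsilon\to0}\frac{\log N_W(\varepsilon)}{\log(1/\varepsilon)}=\frac{p+\beta}{p+\beta-1+1/\kappa_W}. \tag{23}$$
*If $W$ is $\kappa_W$-convex or $\kappa_W=\infty$, then, for small $\varepsilon$, $N_W(\varepsilon)$ lies between two positive multiples of the corresponding power of $1/\varepsilon$. In particular, $N_W(\varepsilon)=o(\varepsilon^{-\frac{p+\beta}{p+\beta-1}})$ if and only if $W$ is superreflexive.*

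*Proof* Theorem 2.3 gives $N_W(\varepsilon)>T/8$ whenever $T\ge5$. If $\kappa_W<\infty$, apply Theorem 2.1 with $H=0$ and admissible values of $\kappa$ tending to $\kappa_W$, or equal to it when the infimum is attained. If $\kappa_W=\infty$, apply Theorem 2.1 to the parameter space $\{0\}$, with $\tilde f=Uw^*$ and $H=L$. The last assertion follows from (F4). □

**Remark**

For infinite-dimensional $L^q$ spaces and Schatten classes, $\kappa_W=\max\{2,q\}$ if $1<q<\infty$, and $\kappa_W=\infty$ if $q=1$ or $q=\infty$. Thus the exponents (23) fill exactly the interval $[\frac{2s}{2s-1},\frac s{s-1}]$. Martínez observed that his exponent is unbounded for $p=1$ and $\beta\to0$. For a superreflexive $W$, the optimal exponent stays below $\kappa_W$.

The Maurey–Pisier theorem [15] embeds the spaces $\ell_q^N$ uniformly in $W$, where $q$ is the infimum of the Rademacher cotypes of $W$. This gives Theorem 2.2 with $q$ in place of $\kappa_W$. It would not suffice for (23), because $q$ can be smaller than $\kappa_W$, even for superreflexive spaces [17].

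## 3 Conclusions

The analysis in [14] showed that general models do not worsen the complexity of regularization methods. For linear families that satisfy (5), Theorem 2.4 shows how much they can improve it in the worst case. The answer depends on the parameter space through the single number $\kappa_W$. To approach the optimal exponent, it is enough to let the regularization parameter decrease after accepted steps and to update the model after rejected ones. If the family describes the objective poorly, Theorem 2.1 still gives the order of complexity of Taylor models.

As in [14], we have counted only evaluations of the objective. The costs of the subproblems, the constraints, and Step 5 are not included. The lower bound concerns the worst $W$-family, and its dimension is exponential in $T$, so a particular family may be easier. For $p+\beta<2$, the hard problems have nonconvex constraints, and (4) is established only on the almost feasible set. We have not determined whether (23) also holds without constraints in that range.
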